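# Multigrid in operator preconditioners for elliptic optimal control: a lower bound for the V-cycle and an alternative of linear cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Block preconditioners for elliptic optimal control contain two scalar PDE solves, which in practice are replaced by a few multigrid V-cycles. Schiela and Ulbrich left open whether multigrid versions of their preconditioner are optimal and robust.

We show that the V-cycle version is not optimal. Consider the Poisson equation on a square or cube, multilinear elements, and any fixed number of convergent damped Jacobi steps, with one damping value excepted. For a smooth sine mode as right hand side, the relative Euclidean residual exceeds a small positive power of $1/h$ after each of the first $c\log(1/h)$ cycles. With $N$ unknowns, a bounded condition number therefore costs order $N\log N$ operations per application.

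We then construct a multilevel method of cost $O(N)$ that reproduces every eigenvalue of the exactly preconditioned operator to a prescribed relative accuracy, uniformly in the mesh, the parameters and the active set. This covers distributed control with either control or state constraints on polyhedral domains in two and three dimensions, with piecewise Lipschitz coefficients, uniformly refined lowest order elements and mass lumping. For state constraints we eliminate the adjoint, and we show that the opposite elimination can lose robustness.

**AMS MSC 2020:** 65F08, 65N55, 49M41

**Keywords:** preconditioner, multigrid, optimal control, control constraints, state constraints

## 1 Introduction

Newton methods for distributed elliptic control problems with pointwise bounds lead, after block elimination, to an operator $K$, for which Schiela and Ulbrich [19] proposed a preconditioner $Q$:

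$$K=A^2+\Phi^2,\qquad Q=(A+\Phi)^2. \tag{1}$$

Here $A$ is the differential operator, and $\Phi$ is multiplication by a function $\phi\ge0$ that contains the active set and the critical parameter. The estimates in [19] presuppose exact solves with $A+\Phi$. In [19, Sec. 9] the optimality and robustness of multigrid versions is posed as an open problem. The difficulty is that the relevant norm belongs to $K$, whereas the usual multigrid theory works in $H^1$.

We answer this question for elliptic problems with three results.

1. **The V-cycle is not optimal, even without constraints.** In the model problem with multilinear elements and damped Jacobi smoothing, with one damping value excepted, it takes order $\log(1/h)$ cycles before the residual is reduced at all (Theorem 3.1). With fewer cycles the preconditioned operator has many eigenvalues that grow like a power of $1/h$ (Corollary 3.3).
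2. **Linear cost is attainable for every $\phi\ge0$.** For the discretizations in Assumption 2.1, a nested iteration contracts in the norm of $K$ and preserves the whole spectrum of $Q^{-1}K$ (Theorem 4.5). The active set is arbitrary, the mesh need not resolve boundary layers, and $A$ need not be $H^2$-regular.
3. **The order of elimination matters for state constraints.** The two Schur complements have the same preconditioned spectrum when the solves are exact. For the one used in [19], we give an example in which one multigrid cycle yields a condition number at least proportional to the penalty parameter, whatever the coarse grid solver (Proposition 5.1).

Preconditioners of this product form were also developed by Rees, Dollar and Wathen [18], Pearson, Stoll and Wathen [15, 16], and Porcelli, Simoncini and Tani [17]. A fixed number of V-cycles is their customary realization. Recent work on constrained problems includes [1, 9], and robust W-cycles for the coupled unconstrained system are analyzed in [6]. Braess and Peisker [4] observed that spectral equivalence does not pass to squares, and that contraction in $L_2$ is a sufficient substitute. Such contraction is classical for the W-cycle with enough smoothing and full regularity [10]. That theory gives no uniformity in $\phi$, since the $H^2$-regularity constant of $A+\Phi$ is unbounded [19, Sec. 6]. The V-cycle converges uniformly in the energy norm [3, 5]. To our knowledge, its failure in $L_2$ has not been proved before. For a single cycle the mechanism is related to the limited smoothness of subdivision schemes [7] and to Oswald's analysis of iterated prolongations [14]. Our main task is to show that further cycles do not cancel the effect.

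## 2 Discrete optimal control problems and their preconditioners

**Assumption 2.1.** (Discretization)

(i) $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded polyhedral domain with a conforming mesh $\mathcal T_0$ of simplices or of axis-parallel boxes. Its uniform refinements $\mathcal T_j$ are uniformly shape regular, with element diameters between $c_0h_j$ and $C_0h_j$, where $h_j=2^{-j}$. The space $V_j\subset H_0^1(\Omega)$ consists of the continuous piecewise (multi)linear functions on $\mathcal T_j$.

(ii) We have $a(v,w)=\int_\Omega\kappa\nabla v\cdot\nabla w+a_0vw\,dx$ with $0\le a_0\in L_\infty(\Omega)$. The matrix $\kappa$ is symmetric, uniformly positive definite, and Lipschitz continuous on each element of $\mathcal T_0$.

Let $V=V_J$, $h=h_J$ and $N=\dim V$. Denote the nodal basis by $\varphi_x$ and put $m_x=\int\varphi_x$. We equip $V$ with the lumped scalar product $(v,w)=\sum_xm_xv(x)w(x)$, whose norm $\|\cdot\|$ is uniformly equivalent to that of $L_2$. Define $A$ by $(Av,w)=a(v,w)$, let $\Phi$ multiply nodal values by numbers $\phi_x\ge0$, and set $L=A+\Phi$. For positive definite $T$ write $\|v\|_T^2=(Tv,v)$. In particular,

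$$\|v\|_K^2=\|Av\|^2+\|\Phi v\|^2 .$$

Unless stated otherwise, $c,C>0$ depend only on the data of Assumption 2.1. We use the standard inequalities

$$\|v\|_{H^1}\le Ch^{-1}\|v\|,\qquad \|Av\|\le Ch^{-1}\|v\|_A,\qquad \|v\|_{H^1}\le C\|Av\|. \tag{2}$$

**Example 2.2** (Control constraints). Let $\alpha>0$ be the control cost and $\chi$ the indicator of the inactive nodes. The semismooth Newton matrix is

$$\begin{pmatrix}I&A\\A&-\alpha^{-1}\chi\end{pmatrix}.$$

Eliminating the state gives (1) with $\phi=\alpha^{-1/2}\chi$.

**Example 2.3** (State constraints). Penalty and barrier methods give

$$\begin{pmatrix}b&A\\A&-\alpha^{-1}I\end{pmatrix}$$

with a nodal weight $b\ge1$. For a penalty parameter $\gamma$, we have $b=1+\gamma$ at active nodes and $b=1$ elsewhere. Put $\phi=\sqrt{b/\alpha}$. Eliminating the adjoint gives $\alpha K$. Eliminating the state gives the pair studied in [19, Sec. 5.3],

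$$K_p=Ab^{-1}A+\alpha^{-1}I,\qquad Q_p=Lb^{-1}L. \tag{3}$$

That either elimination is possible is noted in [19, Rem. 3.3].

The first part of the next lemma is the discrete form of the general bounds in [19].

**Lemma 2.4.** *We have $\frac12Q\le K\le C(1+\max\phi)Q$, and $K\le Q$ if $\phi$ is constant. In Example 2.3, the operators $Q^{-1}K$ and $Q_p^{-1}K_p$ have the same eigenvalues.*

*Proof.* The lower bound follows from the triangle inequality. The upper bound follows from $\|Av\|\le\|Lv\|+\|\Phi v\|$ and

$$\|\Phi v\|^2\le(\max\phi)(Lv,v)\le C(\max\phi)\|Lv\|^2 .$$

For constant $\phi$ we have $Q-K=2\phi A\ge0$. Finally, put $X=\Phi L^{-1}-\frac12I$. Then

$$L^{-1}KL^{-1}=\tfrac12I+2X^*X,\qquad b^{1/2}L^{-1}K_pL^{-1}b^{1/2}=\tfrac12I+2XX^* .$$

These operators are similar to $Q^{-1}K$ and $Q_p^{-1}K_p$, respectively. □

If $L^{-1}$ is replaced by a linear operator $B$, then $Q^{-1}$ becomes $BB^*$. The following criterion compares the two preconditioned spectra directly. It does not require $BB^*$ and $Q^{-1}$ to be spectrally equivalent.

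**Lemma 2.5.** *Suppose that, for some $\varepsilon<1$,*

$$\|v-BLv\|_K\le\varepsilon\|v\|_K\qquad\forall v\in V. \tag{4}$$

*Then the ordered eigenvalues satisfy*

$$(1-\varepsilon)^2\lambda_n(Q^{-1}K)\le\lambda_n(BB^*K)\le(1+\varepsilon)^2\lambda_n(Q^{-1}K),\qquad 1\le n\le N. \tag{5}$$

*Proof.* The eigenvalues in question are those of the quadratic forms $\|L^{-1}f\|_K^2$ and $\|Bf\|_K^2$. Apply (4) to $v=L^{-1}f$ and use the min-max principle. □

## 3 A lower bound for the V-cycle

In this section $\Omega=(0,1)^d$, $d\in\{2,3\}$, and $V_j$ is the space of multilinear elements on the grid of width $h_j$. The bilinear form is

$$\ell(v,w)=\int_\Omega\nabla v\cdot\nabla w+\phi\,vw\,dx$$

with a constant $\phi\ge0$. Let $\mathbf A$ and $\mathbf M$ be the stiffness and mass matrices on level $J$, and let $\mathbf L=\mathbf A+\phi\mathbf M$.

We consider the standard V-cycle with Galerkin coarse operators and an exact solve on level 1. It performs $\nu$ Jacobi steps with damping $\omega$ before and after each coarse grid correction. Its error propagation operator is $E=E_J$. Constants in this section may depend on $d,\phi,\nu,\omega$.

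**Theorem 3.1.** *Let $\nu\ge1$, $0<\omega<4/3$ and $\omega\ne2/3$. Assume that the Jacobi iteration converges on every level, which is automatic for $\phi=0$. Then there are $c,\sigma>0$ such that the following holds for all sufficiently small $h$.*

*Let $\xi_1,\dots,\xi_d$ be integers in $[1,h^{-1/2}]$, and let $\mathbf f$ be the vector of nodal values of $\prod_i\sin(\pi\xi_ix_i)$. Let $\mathbf u_k$ be the result of $k$ V-cycles for $\mathbf L\mathbf u=\mathbf f$, started at zero. Then, in the Euclidean norm,*

$$|\mathbf f-\mathbf L\mathbf u_k|\ge c\,h^{-\sigma}|\mathbf f|\qquad\text{for }1\le k\le c\log(1/h). \tag{6}$$

*For these $k$ we also have $\|E^k\|_{L_2\to L_2}\ge c\,h^{-\sigma}$.*

The range of $k$ is sharp up to a constant. Indeed, $E$ is a uniform contraction in the energy norm [3, 5] and $\operatorname{cond}\mathbf L\le Ch^{-2}$, so $C\log(1/h)$ cycles halve every residual.

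### 3.1 The forest of frequencies

Let $\Theta_j=\{\pi nh_j:1\le n<2^j\}^d$, and regard frequencies on different levels as different objects. For $\theta\in\Theta_j$, let $v_\theta\in V_j$ have the nodal values $\prod_i\sin(\theta_ix_i/h_j)$. This is an eigenvector of the matrix of $\ell$ on level $j$, with eigenvalue $h_j^{d-2}\lambda(\theta)$, where

$$\lambda(\theta)=\Big(h_j^2\phi+\sum_{i=1}^d\frac{6(1-\cos\theta_i)}{2+\cos\theta_i}\Big)\prod_{i=1}^d\frac{2+\cos\theta_i}{3}.$$

Hence $\ell(v_\theta,v_\theta)=2^{-d}h_j^{-2}\lambda(\theta)$. For $\phi=0$ we have $\lambda\le4$. The $\nu$ smoothing steps multiply $v_\theta$ by

$$s(\theta)=\big(1-\omega\lambda(\theta)/\bar\lambda_j\big)^\nu,\qquad \bar\lambda_j=\tfrac83+(\tfrac23)^dh_j^2\phi .$$

Put $r=1-s^2\in(0,1]$.

The *children* of $\theta\in\Theta_{j-1}$ are the $2^d$ frequencies $\theta'\in\Theta_j$ with $\theta_i'\in\{\theta_i/2,\ \pi-\theta_i/2\}$ for all $i$. Every frequency has at most one parent, so the frequencies form a forest. The familiar formula for linear interpolation of sine modes reads

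$$v_\theta=\sum_{\theta'\text{ child of }\theta}\pm p(\theta')v_{\theta'},\qquad p(\theta')=\prod_i\cos^2(\theta_i'/2).$$

Normalize the $v_\theta$ to $\ell$-orthonormal bases $e_\theta$. Then $e_\theta=\sum q(\theta')e_{\theta'}$, where the sum runs over the children, and

$$|q(\theta')|=2p(\theta')\sqrt{\lambda(\theta')/\lambda(\theta)},\qquad\sum_{\theta'\text{ child of }\theta}q(\theta')^2=1. \tag{7}$$

We write all operators in these bases, and $E(\theta,\eta)$ denotes a matrix entry. Let $P_j$ be the embedding of $V_{j-1}$ into $V_j$. Its transpose is the Ritz projection. Treating $s$ and $r$ as diagonal matrices, we have $E_1=0$ and

$$E_j=s\,(I-P_jP_j^T+P_jE_{j-1}P_j^T)\,s .$$

Thus $T_j:=I-E_j$ is symmetric and satisfies

$$0\le T_j\le I,\qquad T_j=r+X_jT_{j-1}X_j^T,\qquad X_j:=sP_j. \tag{8}$$

Let $\theta,\eta\in\Theta_J$ have ancestors $\theta^j,\eta^j\in\Theta_j$ that coincide on level $j_0<J$ and differ on all finer levels. Then (8) gives

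$$E(\theta,\eta)=-T_{j_0}(\eta^{j_0},\eta^{j_0})\prod_{j=j_0+1}^J(sq)(\theta^j)\,(sq)(\eta^j). \tag{9}$$

### 3.2 Further cycles do not cancel the first

Define $\beta=1$ on $\Theta_J$ and, recursively on the coarser levels,

$$\beta(\theta)=\sum_{\theta'\text{ child of }\theta}(sq)(\theta')^2\,\beta(\theta')\in[0,1].$$

**Lemma 3.2.** *For every $c_1>0$ there is $c_2>0$ such that the following holds for all large $J$. If $\theta,\eta$ are as in (9) and*

$$\sum_{j=j_0+1}^J r(\theta^j)\beta(\theta^j)\ge c_1J, \tag{10}$$

*then $|E^k(\theta,\eta)|\ge|E(\theta,\eta)|$ for $1\le k\le c_2J$.*

*Proof.* We may assume that $E(\theta,\eta)\ne0$. We show that the generating function of the entries $E^k(\theta,\eta)$ has a product form like (9).

For a complex diagonal matrix $\Gamma$ with $\|\Gamma\|\le1/3$, let $R_j(\Gamma)=T_j(I-\Gamma T_j)^{-1}$. Put $D=(I-r\Gamma)^{-1}$ and $\Gamma'=X_j^T\Gamma DX_j$. The matrix $\Gamma'$ is diagonal. Each of its entries is the sum of $q^2s^2\Gamma/(1-r\Gamma)$ over the children of the corresponding frequency. Since $|1-r\Gamma|\ge s^2$, (7) yields $\|\Gamma'\|\le\|\Gamma\|$. We claim that

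$$R_j(\Gamma)=rD+DX_j\,R_{j-1}(\Gamma')\,X_j^TD. \tag{11}$$

Indeed, $u=R_j(\Gamma)f$ means that $u=T_jg$ with $g=f+\Gamma u$. By (8), $u=rg+X_ju'$ with $u'=T_{j-1}X_j^Tg$. Hence $g=D(f+\Gamma X_ju')$. Substitution gives

$$u'=T_{j-1}(X_j^TDf+\Gamma'u'),\qquad u=rDf+DX_ju',$$

which is (11).

For $|z|\le1/4$ put $w=-z/(1-z)$, so that $|w|\le1/3$. Set $\Gamma_J=wI$ and $\Gamma_{j-1}=\Gamma_j'$. We have

$$(I-zE)^{-1}=(1-z)^{-1}\big(I+wR_J(\Gamma_J)\big).$$

Take the entry $(\theta,\eta)$, apply (11) on the levels above $j_0$, and divide by $z$ times (9). The result is

$$F(z):=\sum_{k\ge0}\frac{E^{k+1}(\theta,\eta)}{E(\theta,\eta)}z^k=\frac{Y(z)}{(1-z)^2}\prod_{j=j_0+1}^J\frac1{\big(1-(r\Gamma_j)(\theta^j)\big)\big(1-(r\Gamma_j)(\eta^j)\big)} .$$

Here $Y$ is the quotient of the diagonal entries of $R_{j_0}(\Gamma_{j_0})$ and $T_{j_0}$ at $\eta^{j_0}$. From $R=T+T(I-\Gamma T)^{-1}\Gamma T$ and $T^2\le T$ we obtain $|Y-1|\le1/2$.

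Consequently $\log F=\sum_{i\ge1}g_iz^i$ is holomorphic and bounded by $CJ$ for $|z|<1/4$. Cauchy's estimate gives $|g_i|\le C_1J4^i$. Moreover, $\Gamma_j=-z\beta+O(z^2)$, so (10) implies

$$g_1\le C-\sum_{j>j_0}(r\beta)(\theta^j)\le-\tfrac12c_1J$$

for large $J$.

Choose $\rho\in(0,1/8)$ with $C_1\sum_{i\ge2}i\,4^i\rho^{i-1}\le c_1/4$. The Taylor coefficients of $F$ obey $F_0=1$ and

$$kF_k=\sum_{i=1}^k i\,g_iF_{k-i}.$$

If $|F_{l-1}|\le\rho|F_l|$ for $1\le l<k$, it follows that $k|F_k|\ge\frac14c_1J|F_{k-1}|$. By induction, $|F_{k-1}|\le\rho|F_k|$ for all $k\le\rho c_1J/4$. In particular, $|F_k|\ge1$ in this range. □

### 3.3 Proof of Theorem 3.1

By symmetry we may assume that $\xi_1=\max_i\xi_i$. Let $g\ge2$ be an integer, to be fixed below, and define $j_0$ by

$$2^{-g-1}<\xi_1h_{j_0}\le2^{-g}.$$

Then $j_0\le J/2+g+1$. Put $\eta^j=\pi h_j\xi$ for $j\ge j_0$, and $\eta=\eta^J$. The initial error is a multiple of $e_\eta$, so

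$$\frac{|\mathbf f-\mathbf L\mathbf u_k|^2}{|\mathbf f|^2}=\sum_{\theta\in\Theta_J}E^k(\theta,\eta)^2\,\frac{\lambda(\theta)}{\lambda(\eta)}. \tag{12}$$

*Step 1: lines of descendants.* Consider descendants of $\eta^{j_0}$ of the form $\theta^j=(t_j,\eta_2^j,\dots,\eta_d^j)$. Call step $j$ *plain* if $t_j=t_{j-1}/2$, and a *jump* if $t_j=\pi-t_{j-1}/2$. We admit only lines whose jumps are at least $g+1$ levels apart. The line $(\eta^j)$ is the one without jumps.

On every admissible line we have $t_j\ge\pi\xi_1h_j$. Therefore

$$c\,t_j^2\le\lambda(\theta^j)\le C\,t_j^2,\qquad \frac{\omega\lambda(\theta^j)}{\bar\lambda_j}=\frac{3\omega}2\sin^2\frac{t_j}2+O(\xi_1^2h_j^2). \tag{13}$$

The error term is both $O(4^{-g})$ and $O(t_j^2)$.

At a plain step, $t_j<\pi/2$, so the main term is at most $3\omega/4<1$. At a jump, $t_{j-1}\le\pi2^{-g}$, so $t_j$ is close to $\pi$. By hypothesis, $0<|1-3\omega/2|<1$. We can thus fix $g$ so large that

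$$\begin{aligned}&|s(\theta^j)|\,p(\theta^j)\ge\exp(-Ct_j^2)&&\text{at plain steps},\\&c\le|s(\theta^j)|\le1-c,\quad p(\theta^j)\ge c\,t_{j-1}^2&&\text{at jumps}.\end{aligned} \tag{14}$$

If the steps $l+1,\dots,m$ are plain, then $t_j=2^{l-j}t_l$ along this run. Hence

$$\prod_{j=l+1}^m|s(\theta^j)|\,p(\theta^j)\ge c,\qquad 4^{m-l}\,\frac{\lambda(\theta^m)}{\lambda(\theta^l)}\ge c, \tag{15}$$

with $c$ *independent of the length of the run*.

*Step 2: the weight of a line.* Take an admissible line whose first jump is at $j_0+1$ and which has $n$ further jumps. Let $\theta=\theta^J$. By (7) and (9),

$$|E(\theta,\eta)|\sqrt{\frac{\lambda(\theta)}{\lambda(\eta)}}=T_{j_0}(\eta^{j_0},\eta^{j_0})\prod_{j>j_0}|s(\eta^j)|\,p(\eta^j)\;\prod_{j>j_0}4|s(\theta^j)|\,p(\theta^j)\frac{\lambda(\theta^j)}{\lambda(\theta^{j-1})}.$$

The first factor is at least $r(\eta^{j_0})\ge c$, by (8) and the choice of $j_0$. The first product is at least $c$ by (15). In the second product, each jump together with the plain run that follows it contributes at least a constant $c_*>0$, by (13)–(15). Therefore

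$$E(\theta,\eta)^2\,\lambda(\theta)/\lambda(\eta)\ge c\,c_*^{2n}. \tag{16}$$

At a jump on level $l$ we also have $r(\theta^l)\ge c$. In the definition of $\beta(\theta^l)$, keep only the continuation by plain steps. Then (7) and (15) give $\beta(\theta^l)\ge c$. So the sum in (10) is at least $cn$.

*Step 3: counting.* Fix an integer $G\ge2c_*^{-2}$ and put

$$n=\lfloor(J-j_0-1)/(g+G)\rfloor .$$

Then $n\ge cJ$ for large $J$. Choose each of the $n$ distances between consecutive jumps freely in $\{g+1,\dots,g+G\}$. This gives $G^n$ admissible lines. Their endpoints are distinct, because parents are unique.

Lemma 3.2 applies to all these lines with the same constants. By (12) and (16), the squared relative residual is at least

$$c\,G^nc_*^{2n}\ge c\,2^n\qquad\text{for }1\le k\le c_2J.$$

Since $h=2^{-J}$, this proves (6).

In the nodal basis, residuals are propagated by $\mathbf LE^k\mathbf L^{-1}$, which is the transpose of $E^k$. The two matrices have the same Euclidean norm. Since $\operatorname{cond}\mathbf M\le3^d$, the $L_2$ bound follows. □

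### 3.4 Application to optimal control

Without constraints, the Schur complement is $\mathbf K=\mathbf A\mathbf M^{-1}\mathbf A+\alpha^{-1}\mathbf M$. The preconditioners $Q_0$ and $Q$ of [19] are $\mathbf L\mathbf M^{-1}\mathbf L$ with $\phi=0$ and $\phi=\alpha^{-1/2}$, respectively. Using $k$ V-cycles replaces their inverses by $\mathbf B\mathbf M\mathbf B$, where $\mathbf B=(I-E^k)\mathbf L^{-1}$.

**Corollary 3.3.** *Fix $\alpha>0$ and either choice of $\phi$. Under the assumptions of Theorem 3.1, for small $h$ and $1\le k\le c\log(1/h)$,*

$$\operatorname{cond}(\mathbf B\mathbf M\mathbf B\mathbf K)\ge c\,h^{-2\sigma}.$$

*Moreover, at least $c\,h^{-(d-1)/2}$ eigenvalues exceed $c\,h^{-2\sigma}$. The constants may depend on $\alpha$.*

*Proof.* The matrices $\mathbf K$ and $\mathbf L\mathbf M^{-1}\mathbf L$ are spectrally equivalent, uniformly in $h$. For $\mathbf y=\mathbf Lv$, the Rayleigh quotient $\mathbf y^T\mathbf B\mathbf M\mathbf B\mathbf y/\mathbf y^T\mathbf K^{-1}\mathbf y$ is therefore comparable to

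$$\|(I-E^k)v\|_{L_2}^2/\|v\|_{L_2}^2 .$$

For an eigenvector of $E$ this is at most 1, so the smallest eigenvalue is at most $C$.

The leaves of each tree span a subspace that is invariant under $E$, $\mathbf A$ and $\mathbf M$. Different trees give orthogonal subspaces. If a tree contains one of the frequencies $\eta$ of Theorem 3.1, then $E^k$ has $L_2$ norm at least $ch^{-\sigma}$ on its subspace. That subspace therefore carries an eigenvalue of the asserted size.

Take $\xi_1=2^{\lfloor J/2\rfloor}$ and $1\le\xi_i\le\xi_1$ for $i\ge2$. On level $\lfloor J/2\rfloor+1$, the ancestors of these frequencies are distinct and have first component $\pi/2$. They have no parents, so they are the roots of $\xi_1^{d-1}$ different trees. □

**Remark 3.4.** The growth is slow for good smoothers. Take $\omega=8/9$, $\nu=1$ and $\phi=0$, and neglect the components $\theta_2,\dots,\theta_d$. The factors of the last product in Step 2 then reduce to $|s|$, with $s=(1+2\cos t)/3$. Summation over the two children with weight $s^2$ acts on $\operatorname{span}\{1,\cos t\}$ by the matrix

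$$\frac29\begin{pmatrix}3&2\\2&2\end{pmatrix}.$$

Its largest eigenvalue is $(5+\sqrt{17})/9\approx1.014$. A growth of about $1.4\%$ per level in the squared residual is consistent with computations that appear mesh independent.

## 4 A preconditioner of linear cost for arbitrary active sets

We return to Assumption 2.1 and construct an operator $B$ that satisfies (4). As in full multigrid [10], we first compute an approximation whose energy error is $O(h)\|v\|_K$. The coarse spaces may be less accurate than this by any fixed power of the coarsening ratio. This freedom lets us avoid assumptions on $\phi$ and on global regularity.

### 4.1 A solver in the energy norm

On any level $j$, and for arbitrary nodal weights $\mu_x\ge0$, let

$$\ell_\mu(v,w)=a(v,w)+\sum_x\mu_xv(x)w(x),\qquad \ell_\mu(v):=\ell_\mu(v,v).$$

In this subsection $\varphi_x$ and $m_x$ refer to level $j$. Call a node $x$ *stiff* if $\mu_x>m_xh_j^{-2}$. Put $\tilde\mu_x=\min\{\mu_x,m_xh_j^{-2}\}$, and let $Z$ set the values at stiff nodes to zero. The inverse inequality, applied to $(I-Z)v$, gives

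$$\ell_\mu(Zv)\le C\,\ell_{\tilde\mu}(v). \tag{17}$$

Let $1\le i\le j$ and $R=2^i$, and let $\psi_z$ be the nodal basis of $V_{j-i}$. Define coarse weights by

$$\mu_z'=\sum_x\tilde\mu_x\psi_z(x).$$

For a set $\mathcal F\subset\mathcal T_{j-i}$ of closed elements, let $W$ consist of the functions in $V_j$ that are (multi)linear on each element of $\mathcal F$. Let $\mathcal N$ be the set of interior level $j$ nodes outside these elements. Subtracting the coarse nodal interpolant shows that

$$W=V_{j-i}+\operatorname{span}\{\varphi_x:x\in\mathcal N\}. \tag{18}$$

We precondition $\ell_\mu$ on $W$ by mapping a functional $f$ to

$$Zu+\sum_{x\in\mathcal N}\frac{f(\varphi_x)}{\ell_\mu(\varphi_x)}\varphi_x,\qquad\text{where }u\in V_{j-i},\quad \ell_{\mu'}(u,w)=f(Zw)\ \ \forall w\in V_{j-i}. \tag{19}$$

This is an auxiliary space method [20], with coarse functions truncated as in [11].

**Lemma 4.1.** *Suppose that $\mathcal F=\emptyset$ or that there are no stiff nodes. Then the preconditioned spectrum lies in $[cR^{-d-1},C]$, independently of $i,j,\mu$ and $\mathcal F$.*

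*Proof.* As for any additive preconditioner [20], the quadratic form of the inverse of (19), evaluated at $w\in W$, is the minimum of

$$\ell_{\mu'}(u)+\sum_{x\in\mathcal N}y_x^2\,\ell_\mu(\varphi_x)\qquad\text{subject to}\qquad w=Zu+\sum_{x\in\mathcal N}y_x\varphi_x. \tag{20}$$

Jensen's inequality gives $u(x)^2\le\sum_z\psi_z(x)u(z)^2$, and hence $\ell_{\tilde\mu}(u)\le\ell_{\mu'}(u)$. By (17) and the finite overlap of the $\varphi_x$, the expression in (20) is at least $c\,\ell_\mu(w)$.

For the converse, let $u$ be the coarse nodal interpolant of $w$, and let $o_\tau$ be the oscillation of $w$ on a coarse element $\tau$. A segment in $\tau$ meets at most $CR$ fine elements. The Cauchy–Schwarz inequality therefore gives

$$o_\tau^2\le CRh_j^{2-d}\|\nabla w\|_{L_2(\tau)}^2.$$

Since $\tau$ contains at most $CR^d$ fine nodes,

$$\sum_\tau\sum_{x\in\tau}h_j^{d-2}o_\tau^2\le CR^{d+1}a(w,w). \tag{21}$$

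We now bound the three contributions to (20).

- We have $a(u,u)\le C\sum_\tau(Rh_j)^{d-2}o_\tau^2\le CR^{d-1}a(w,w)$.
- We have $\sum_z\mu_z'u(z)^2=\sum_x\tilde\mu_x\sum_z\psi_z(x)w(z)^2$. For $x\in\tau$ the inner sum is at most $2w(x)^2+2o_\tau^2$. Also $\tilde\mu_x\le\min\{\mu_x,Ch_j^{d-2}\}$.
- At a stiff node, $y_x=w(x)$ and $\ell_\mu(\varphi_x)\le C\mu_x$. At any other node $x\in\tau$, we have $|y_x|\le o_\tau$ and $\ell_\mu(\varphi_x)\le Ch_j^{d-2}$.

By (21), the total is at most $CR^{d+1}\ell_\mu(w)$. □

The coarse problem in (19) has the same form as the original one. We can therefore use a polynomial recursion of the kind introduced in [2]. For diagonally dominant matrices, approximate inverses of linear size are also available from [12].

**Lemma 4.2.** *For all $j$ and $\mu$ there is a symmetric linear iteration for $\ell_\mu$ on $V_j$ that halves the error in the energy norm. Its setup and each of its steps cost $O(2^{dj})$ operations, uniformly in $\mu$.*

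*Proof.* We use induction on $j$, with a fixed ratio $R=2^i$ and direct solves for $j<i$. In (19) take $\mathcal F=\emptyset$, and replace the coarse solve by one step of the iteration for $\ell_{\mu'}$. This changes the spectral bounds by factors between $1/2$ and $3/2$.

Thus $n\le C_*R^{(d+1)/2}$ Chebyshev steps halve the error, with $C_*$ independent of $R$. Together they form one symmetric linear step. Since $d\ge2$, we can fix $R$ so that $n\le R^d/2$. The cost $w_j$ then satisfies

$$w_j\le n\,(C2^{dj}+w_{j-i}),$$

and so $w_j=O(2^{dj})$. The setup computes one set of weights and one stiffness matrix on each level used. □

### 4.2 Coarse spaces

Let $\Sigma$ be the union of the boundaries of the elements of $\mathcal T_0$. Put $i_*=\lfloor J/(d+1)\rfloor$. For $1\le i\le i_*$ define

$$\delta_i=C_02^{-di},\qquad \mathcal F_i=\{\tau\in\mathcal T_{J-i}:\operatorname{dist}(\tau,\Sigma)\ge\delta_i\}.$$

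Let $W_i\subset V$ and $\mathcal N_i$ be the corresponding space and node set in (18), and put $W_{i_*+1}=\{0\}$. These spaces retain the finest mesh in a shrinking strip around $\Sigma$.

The elements of $\mathcal T_{J-i}$ have diameter at most $\delta_i$, by the choice of $i_*$. For $i<i_*$, the parent of an element of $\mathcal F_i$ therefore has distance at least $\delta_i-\delta_{i+1}\ge\delta_{i+1}$ from $\Sigma$. It follows that

$$\mathcal N_{i+1}\subset\mathcal N_i,\qquad W_{i+1}\subset W_i.$$

The nodes of $\mathcal N_i$ lie within $2\delta_i$ of $\Sigma$. Hence (18) describes $W_i$ by $O(2^{-di}N)$ generators.

**Lemma 4.3.** *For $v\in V$ and $1\le i\le i_*$ there is $w\in W_i$ with*

$$\|v-w\|_{H^1}+h^{-1}\|v-w\|\le C\,4^{(d+1)i}\,h\,\|Av\|.$$

*Proof.* Write $\delta=\delta_i$ and $H=2^ih$, and let $I_h,I_H$ be the nodal interpolation operators. Choose a smooth function $0\le\zeta\le1$ that vanishes near $\Sigma$, equals 1 at distance at least $\delta$ from $\Sigma$, and satisfies $|\nabla^k\zeta|\le C\delta^{-k}$ for $k=1,2$. Put $v_\zeta=I_h(\zeta v)$.

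For $y\in V$ we have the superapproximation estimate (cf. [13])

$$\|\zeta y-I_h(\zeta y)\|_{H^1}\le Ch\delta^{-2}\|y\|_{H^1}.$$

To see this, subtract from $\zeta$ its mean on each element, and apply the interpolation and inverse estimates there. Now split

$$\begin{aligned}a(v_\zeta,y)={}&(Av,I_h(\zeta y))+\big[a(\zeta v,y)-a(v,\zeta y)\big]\\&+a(v_\zeta-\zeta v,y)+a(v,\zeta y-I_h(\zeta y)).\end{aligned}$$

The last two terms are bounded by $Ch\delta^{-2}\|v\|_{H^1}\|y\|_{H^1}$. The field $\kappa\nabla\zeta$ is Lipschitz continuous, because it vanishes near $\Sigma$. Integration by parts turns the bracket into

$$-\int_\Omega y\,\big(\operatorname{div}(v\kappa\nabla\zeta)+\kappa\nabla\zeta\cdot\nabla v\big)\,dx.$$

With (2) we obtain $|a(v_\zeta,y)|\le C\delta^{-2}\|Av\|\,\|y\|$. Thus there is $f$ with $a(v_\zeta,y)=\int fy$ for all $y\in V$, and $\|f\|_{L_2}\le C\delta^{-2}\|Av\|$.

On each element of $\mathcal T_0$, let $u$ solve the homogeneous Dirichlet problem for $a$ with right hand side $f$. On a convex domain with Lipschitz principal coefficients, the solution operator maps $L_2$ boundedly into $H^2$ [8, Thm. 3.2.1.2]. Since $v_\zeta$ vanishes on $\Sigma$, it is the Ritz approximation of $u$ on each of these elements. The standard Ritz and interpolation estimates give

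$$H\|v_\zeta-I_Hu\|_{H^1}+\|v_\zeta-I_Hu\|\le CH^2\delta^{-2}\|Av\|.$$

The function $v-v_\zeta$ vanishes on the elements of $\mathcal F_i$. Hence $w=v-v_\zeta+I_Hu$ belongs to $W_i$. It satisfies the claim, because $H^2h^{-1}\delta^{-2}\le C4^{(d+1)i}h$. □

### 4.3 Nested iteration

On the finest level take $\mu_x=m_x\phi_x$, so that $x$ is stiff exactly when $\phi_x>h^{-2}$. Let $\tilde\Phi$ be multiplication by $\min\{\phi_x,h^{-2}\}$, and put $\tilde L=A+\tilde\Phi$. Set $\rho=\frac12\,4^{-d-1}$.

**Algorithm 4.4.** (Computation of $Bf$)

1. Set $u_{i_*+1}=0$. For $i=i_*,\dots,1$, apply Chebyshev iteration to the Galerkin problem for $\tilde Lu=f$ on $W_i$, starting from $u_{i+1}$. Use the preconditioner (19), with one step of Lemma 4.2 as coarse solver. Take a prescribed number of steps that guarantees the reduction factor $\rho$, and call the result $u_i$.
2. Set $u=Zu_1$.
3. Apply $n$ steps of the iteration of Lemma 4.2 to $Lu=f$.
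4. At each stiff node $x$, add $(f-Lu)(x)/\phi_x$ to $u(x)$, using the same residual for all nodes. Return $u$.

**Theorem 4.5.** *Let Assumption 2.1 hold, let $\phi_x\ge0$ be arbitrary, and let $0<\varepsilon<1$. With $n=\lceil C\log(2/\varepsilon)\rceil$, Algorithm 4.4 defines a linear operator $B$ that satisfies (4), and hence (5). The setup costs $CN$ arithmetic operations, and an application of $BB^*$ costs $CN\log(2/\varepsilon)$. The constants are independent of $h$ and $\phi$.*

*Proof.* Let $f=Lv$ and $\tilde v=\tilde L^{-1}f$.

*Truncation.* The function $\tilde L(\tilde v-v)=(\Phi-\tilde\Phi)v$ is supported on the stiff nodes, where $\tilde\Phi=h^{-2}$. Testing with $\tilde v-v$ gives

$$\|\tilde v-v\|_{\tilde L}^2\le\|\Phi v\|\,\|(I-Z)(\tilde v-v)\|\le h\|\Phi v\|\,\|\tilde v-v\|_{\tilde L}.$$

Hence $\|\tilde v-v\|_{\tilde L}\le h\|v\|_K$. Since $\tilde\Phi\le h^{-2}$, Lemma 4.3 yields

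$$d_i:=\min_{w\in W_i}\|\tilde v-w\|_{\tilde L}\le C\,4^{(d+1)i}h\|v\|_K .$$

This also holds for $i=i_*+1$, because $\|v\|_{\tilde L}\le C\|v\|_K$ and $2^{(d+1)(i_*+1)}h\ge1$.

*Step 1.* Since $u_{i+1}\in W_i$, its distance from the Galerkin solution in $W_i$ is at most $\|\tilde v-u_{i+1}\|_{\tilde L}$. Therefore

$$\|\tilde v-u_i\|_{\tilde L}\le d_i+\rho\,\|\tilde v-u_{i+1}\|_{\tilde L}.$$

By the choice of $\rho$, we conclude that

$$\|v-u_1\|_{\tilde L}\le h\|v\|_K+\sum_{i=1}^{i_*+1}\rho^{i-1}d_i\le Ch\|v\|_K .$$

*Steps 2 and 3.* At stiff nodes $h^{-2}\le\phi_x\le h^2\phi_x^2$, so $\|(I-Z)v\|_L\le Ch\|\Phi v\|$. With (17),

$$\|v-Zu_1\|_L\le\|(I-Z)v\|_L+C\|v-u_1\|_{\tilde L}\le Ch\|v\|_K .$$

After Step 3 the error $e$ thus satisfies $\|e\|_L\le C2^{-n}h\|v\|_K$.

*Step 4.* The final error is $e'=Ze-y$, where $y=Ae/\phi$ at stiff nodes and $y=0$ elsewhere. We have $\|\Phi y\|\le\|Ae\|$ and $\|Ay\|\le Ch^{-2}\|y\|\le C\|Ae\|$. On the support of $Ze$ we have $\phi\le h^{-2}$, and so $\|Ze\|_K\le Ch^{-1}\|Ze\|_L$. By (2) and (17),

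$$\|e'\|_K\le Ch^{-1}\|e\|_L\le C2^{-n}\|v\|_K .$$

This proves (4).

*Cost.* We represent functions in $W_i$ by coefficients with respect to the generators in (18), and functionals by their values on these generators. Each $\varphi_x$ interacts with boundedly many generators, and each $\psi_z$ with boundedly many coarse ones. The Galerkin matrix on $W_i$ therefore has $O(2^{-di}N)$ nonzero entries.

The matrix that expresses the generators of $W_{i+1}$ by those of $W_i$ has boundedly many entries in each row and column. So the Galerkin matrices, the coarse weights and the restrictions of $f$ can be computed level by level, in $O(N)$ operations altogether.

The operator $\tilde L$ has no stiff nodes. By Lemma 4.1, level $i$ of Step 1 needs $O(2^{(d+1)i/2})$ Chebyshev steps, each of cost $O(2^{-di}N)$. The total is

$$O\Big(N\sum_i2^{-(d-1)i/2}\Big)=O(N).$$

The remaining steps cost $O(nN)$. All step counts are independent of $f$, so $B$ is linear. Running the transposed operations in reverse order applies $B^*$ at the same cost, up to a constant factor. □

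Lemma 2.4 and Theorem 4.5 with $\varepsilon=1/3$ give the following bounds.

**Corollary 4.6.** *Under Assumption 2.1, the preconditioner $BB^*$ costs $O(N)$ and satisfies*

$$\operatorname{cond}(BB^*K)\le4\operatorname{cond}(Q^{-1}K).$$

*For every active set, this is at most $C(1+\alpha^{-1/2})$ in Example 2.2, and at most $C(1+(\max b/\alpha)^{1/2})$ in Example 2.3. Without constraints it is at most 8.*

Lumped and consistent mass matrices are spectrally equivalent. The construction therefore also gives a bounded condition number at linear cost for the matrix $\mathbf K$ of Corollary 3.3.

## 5 The order of elimination for state constraints

By Lemma 2.4, nothing is lost by using $(K,Q)$ instead of $(K_p,Q_p)$. We now show why the choice matters when the solves are inexact.

Consider Example 2.3 with the five-point Laplacian on the unit square. Let $b=1+\gamma$ at the nodes with $x_1\ge1/2$, and $b=1$ elsewhere. Let $S$ be the error propagation matrix of one Jacobi step for $L$ with damping $0<\omega\le1$, and let $P$ be linear interpolation from the grid of width $2h$. One multigrid cycle defines $B$ by

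$$I-BL=S^\nu(I-PB_HP^TL)S^\nu .$$

The matrix $B_H$ is arbitrary, so V-cycles, W-cycles and exact coarse solves are all included. The inexact version of $Q_p^{-1}$ is $B^*bB$.

**Proposition 5.1.** *Let $\nu\ge2$ and $h^2\max\phi\le1$, and suppose that $B$ is invertible. Then, for sufficiently small $h$,*

$$\operatorname{cond}(B^*bB\,K_p)\ge c\,\gamma .$$

*The constant $c>0$ and the threshold for $h$ depend only on $\nu$ and $\omega$.*

*Proof.* Index the nodes by $i\in\mathbb Z^2$. In the inactive region, $h^2P^TLS^\nu$ acts as convolution with a finite stencil $q$, followed by restriction to even indices. The entries of $q$ are bounded by $C$. The off-diagonal stencil entries of $S$ lie in $[\omega/5,\omega/4]$, so the rightmost column of $q$ has norm at least $c$. Define

$$w(i)=(-1)^{i_1}q(i_1-1,i_2).$$

The substitution $i\mapsto n+(1,0)-i$ shows that $(q*w)(n)=0$ whenever $n_1$ is even. The same holds for even translates of $w$. If such a translate is far from the boundary and $S^\nu w$ is supported on inactive nodes, the coarse correction vanishes, and

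$$BLw=w-S^{2\nu}w.$$

For $y=Lw$, the Rayleigh quotient of the preconditioned operator is then

$$\frac{(B^*bBy,y)}{(K_p^{-1}y,y)}=\frac{\|b^{1/2}(w-S^{2\nu}w)\|^2}{(K_p^{-1}y,y)}. \tag{22}$$

First place the rightmost column of $w$ either $\nu+1$ or $\nu+2$ columns before the first active column. Then $S^\nu w$ is supported on inactive nodes. Each application of $S$ advances the rightmost column by one and multiplies it by at least $\omega/5$. After $2\nu\ge\nu+2$ steps this column is active, so the numerator in (22) is at least $c\gamma\|w\|^2$. Since $Q_p\le2K_p$, the denominator is at most $2\|b^{1/2}w\|^2=2\|w\|^2$. The largest eigenvalue is therefore at least $c\gamma$.

Next place $w$ far from the active set. The numerator is now at most $C\|w\|^2$. The support of $w$ has diameter $O(h)$, so $(Lw,w)\ge ch^{-2}\|w\|^2$. Also $(K_pw,w)\le Ch^{-4}\|w\|^2$, because $\alpha^{-1}\le h^{-4}$. Hence

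$$(K_p^{-1}y,y)\ge\frac{(Lw,w)^2}{(K_pw,w)}\ge c\|w\|^2,$$

and the smallest eigenvalue is at most $C$. □

For fixed $\alpha$, linear growth in $\gamma$ is the bound that [19, Prop. 5.4] gives for the simpler preconditioner $Q_0$. In this example, a single cycle thus loses the improvement that $Q_p$ achieves with exact solves.

## 6 Conclusion and Outlook

For the elliptic problems of Section 2, the preconditioner (1) can be realized in $O(N)$ operations with an arbitrarily small fixed relative change of its preconditioned spectrum, for all parameters and active sets. A fixed number of V-cycles cannot be relied upon for this purpose. In the model problem of Section 3, order $\log(1/h)$ cycles are necessary, both for preconditioning and for meeting a fixed tolerance on the relative Euclidean residual.

Our results are asymptotic. The exponent in Theorem 3.1 is small, and we have neither optimized the constants in Algorithm 4.4 nor tested it numerically. Theorem 4.5 preserves the parameter dependence of $Q$ and does not improve it. The lower bound does not cover Gauss–Seidel smoothing, or the damping $\omega=2/3$, for which the smoother annihilates the frequency $(\pi,0,\dots,0)$ when $\phi=0$. Parabolic equations, merely bounded coefficients, and simultaneous control and state constraints are not treated here.
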